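\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathsf X}
\newcommand{\un}{\mathbf 1}
\newcommand{\rmd}{\mathrm d}
\newcommand{\tu}{\tilde\theta}
\newcommand{\ts}{\theta_\star}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}

\title{A sharp mixing threshold for adaptive importance sampling with partial biasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
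The SHUS$^\alpha_\rho$ algorithm of Fort, Jourdain, Leli\`evre and Stoltz learns the
probabilities of the cells of a partition while using them to bias a Metropolis-Hastings
sampler. It contains Self-Healing Umbrella Sampling and a discrete form of well-tempered
metadynamics. Its convergence was proved for $\alpha>1/2$ and for proposal densities bounded
from below, which make the sampler uniformly ergodic. We determine the mixing rate that
guarantees convergence. For every $\alpha\in(0,1]$, the algorithm converges almost surely,
from any initial condition and without truncation, as soon as the correlations of the
\emph{unbiased} sampler decay faster than $\exp(-\kappa n^{1-\alpha})$ for all $\kappa$
(faster than all powers of $n$ if $\alpha=1$). No spectral gap, minorization or drift
condition is required, and almost sure rates are obtained. The threshold is sharp: for each
fixed $\kappa$, we construct a sampler with the corresponding decay for which, with positive
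probability, the adaptive chain escapes to infinity and the weights are not learnt.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo methods perform poorly on multimodal distributions, since local moves
rarely carry the chain from one mode to another. Adaptive biasing methods address this problem
by penalizing the regions in which the chain has already spent time. Well-known instances are
the Wang-Landau algorithm~\cite{WL}, Self-Healing Umbrella Sampling (SHUS)~\cite{SHUS} and
well-tempered metadynamics~\cite{BBP}.

Let $\pi$ be a probability density on $\X\subset\R^D$ with respect to a $\sigma$-finite measure
$\lambda$. We use the same letter for a density and for the measure it defines. The space is
divided into $d\ge2$ measurable strata $\X_1,\dots,\X_d$, and $I(x)$ is the index of the stratum
containing~$x$. The unknown vector $\ts=(\pi(\X_1),\dots,\pi(\X_d))$ is sought in the open simplex
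$\Theta=\{\theta\in(0,1)^d:\sum_i\theta(i)=1\}$. Given $\rho:(0,1)\to(0,\infty)$, each
$\theta\in\Theta$ defines a biased density
\begin{equation}\label{eq:pitheta}
\pi_\theta(x)=\frac{\pi(x)}{Z_\theta W_\theta(x)},\qquad
W_\theta(x)=\rho\big(\theta(I(x))\big),\qquad
Z_\theta=\sum_{i=1}^d\frac{\ts(i)}{\rho(\theta(i))}.
\end{equation}
For $\rho(t)=t$ the strata are equally likely under $\pi_{\ts}$, and $\rho(t)=t^a$ with $a<1$
gives a partial bias. The SHUS$^\alpha_\rho$ algorithm of Fort, Jourdain, Leli\`evre and
Stoltz~\cite{FJLS} alternates a Metropolis-Hastings step for $\pi_{\theta_n}$ with an update of
$\theta_n$. The stepsize of the update is tuned by the algorithm itself, and is meant to be of
order $n^{-\alpha}$.

The main theorem of~\cite{FJLS} (Theorem~3.1 there) states that $\theta_n\to\ts$ and that the
associated estimators are consistent. It has three restrictions. First, $\pi$ is bounded and the
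proposal density $q$ is symmetric with $\inf_{\X^2}q>0$. This forces $\lambda(\X)<\infty$ and
uniform ergodicity, and it excludes proposals of bounded range. Second, $\alpha>1/2$, although
the simulations in~\cite{FJLS} suggest that smaller values work. Third, for $\alpha=1$ the
algorithm has a further parameter $\mu$, and the case $\mu<1$ is left open unless $\rho$ is a
power function.

\medskip
Our first result, Theorem~\ref{thm:main}, removes the three restrictions. Let $P$ be the
Metropolis-Hastings kernel for the unbiased target $\pi$, and set
\begin{equation}\label{eq:r}
r(n)=\sup_{\|f\|_\infty\le1}\|P^nf-\pi(f)\|_{L^2(\pi)},\qquad
\Gamma_\alpha(n)=\begin{cases}n^{1-\alpha}&\text{if }\alpha\in(0,1),\\
\ln n&\text{if }\alpha=1.\end{cases}
\end{equation}
We prove convergence, for all $\alpha\in(0,1]$ and all $\mu>0$, whenever
\begin{equation}\label{eq:threshold}
\lim_{n\to\infty}\frac{-\ln r(n)}{\Gamma_\alpha(n)}=+\infty .
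\end{equation}
This condition involves a single kernel and does not depend on the partition. It is strictly
weaker than geometric ergodicity. For SHUS and for discrete well-tempered metadynamics, where
$\alpha=1$, it only asks for superpolynomial decay of correlations.

Our second result, Theorem~\ref{thm:sharp}, shows that $+\infty$ cannot be replaced
in~\eqref{eq:threshold} by any finite lower bound, however large. Below the threshold, the
penalization can itself drive the chain to infinity, although all the frozen kernels are
ergodic.

\medskip
The closest earlier works are~\cite{FJLS} and its predecessors~\cite{FJKLS,FJLS17}, which treat
the Wang-Landau and SHUS algorithms under the same assumption on~$q$; see also~\cite{AL,JR} on
the Wang-Landau algorithm. Related schemes driven by diffusions are analyzed in~\cite{BB,ELM},
and metadynamics in the adiabatic limit in~\cite{DPV,BR}. Adaptive chains with subgeometric
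kernels are studied in~\cite{AF1,AF2} under drift and minorization conditions that hold
simultaneously in the parameter, and rates for such chains are discussed in~\cite{BrR}.
Stochastic approximation schemes are commonly stabilized by truncations~\cite{AMP}. Here the
algorithm is not truncated and the kernels may degenerate at the boundary of $\Theta$, so that
stability is the main part of the problem. Stepsizes which are not square summable are known to
be admissible in stochastic approximation under suitable assumptions~\cite{Ben,LM}, and a
transient adaptive Gibbs sampler, with an adaptation rule designed for that purpose, is given
in~\cite{LRR}. We are not aware of earlier convergence results for untruncated Wang-Landau type
algorithms with subgeometric kernels, nor of a matching counterexample.

Section~\ref{sec:algo} recalls the algorithm and explains where $\Gamma_\alpha$ comes from. The
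convergence results are stated in Section~\ref{sec:results} and their optimality in
Section~\ref{sec:sharp}. Section~\ref{sec:proofs} contains the proofs.

\section{The SHUS$^\alpha_\rho$ algorithm}\label{sec:algo}

\subsection{The algorithm}

Fix $\alpha\in(0,1]$, $\gamma>0$ and $\mu>0$. For $s>0$, let
\[
g(s)=\big(\ln(1+s)\big)^{b}\ \text{ with } b=\frac{\alpha}{1-\alpha}\quad\text{if }\alpha<1,
\qquad\qquad g(s)=s^b\ \text{ with } b=\mu\quad\text{if }\alpha=1 .
\]
Let $P_\theta$ be a Markov kernel leaving $\pi_\theta$ invariant, and let $e_1,\dots,e_d$ be the
canonical basis of $\R^d$. The following is Algorithm~1 of~\cite{FJLS}, with the range of
$\alpha$ enlarged.

\begin{algo}
Start from $(X_0,\tu_0)\in\X\times(0,\infty)^d$. For $n\ge0$:
\begin{itemize}
\item set $S_n=\sum_i\tu_n(i)$, $\ \theta_n=\tu_n/S_n$ and $\gamma_{n+1}=\gamma/g(S_n)$;
\item draw $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$ and set $w_{n+1}=W_{\theta_n}(X_{n+1})$;
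\item set $\tu_{n+1}=\tu_n+\gamma_{n+1}S_n\,w_{n+1}\,e_{I(X_{n+1})}$.
\end{itemize}
\end{algo}

The process $(X_n,\tu_n)_{n\ge0}$ is a time-homogeneous Markov chain, and
\begin{equation}\label{eq:update}
S_{n+1}=S_n(1+\gamma_{n+1}w_{n+1}),\qquad
\theta_{n+1}=\theta_n+\frac{\gamma_{n+1}w_{n+1}}{1+\gamma_{n+1}w_{n+1}}
\big(e_{I(X_{n+1})}-\theta_n\big).
\end{equation}
SHUS is the case $\alpha=\mu=1$, $\rho(t)=t$. Discrete well-tempered metadynamics is the case
$\alpha=1$, $\mu=1-a$, $\rho(t)=t^a$; see~\cite[Section~4]{FJLS}.

\subsection{Discussion of the threshold}

This paragraph is heuristic and is not used in the proofs. During the first $n$ iterations, each
$\ln\tu_k(i)$ increases, by a total amount of order at most
$\sum_{k\le n}k^{-\alpha}\asymp\Gamma_\alpha(n)$. One may think of this amount as the work done
on the sampler by the moving bias. It could suffice to push the chain into a set of probability
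$\exp(-C\Gamma_\alpha(n))$, where $C$ grows with the number of strata. Condition
\eqref{eq:threshold} says that the sampler needs fewer than $n$ steps to come back from such a
set, whatever the value of~$C$.

\section{Long-time behavior of the algorithm}\label{sec:results}

\subsection{General assumptions}

\begin{description}
\item[A1] The density $\pi$ is positive on $\X$, and $\pi(\X_i)>0$ for all $i$.
\item[A2] The kernels $P_\theta$ are Metropolis-Hastings kernels with a common proposal density
$q$:
\[
P_\theta(x,\rmd y)=p_\theta(x,y)\lambda(\rmd y)
+\Big(1-\int_\X p_\theta(x,\cdot)\,\rmd\lambda\Big)\delta_x(\rmd y),\quad
p_\theta(x,y)=q(x,y)\wedge\frac{\pi_\theta(y)q(y,x)}{\pi_\theta(x)} .
\]
For every $x$, $\int_\X q(x,y)\lambda(\rmd y)\le1$ and
$\int_\X q(x,y)\wedge q(y,x)\,\lambda(\rmd y)>0$.
\item[A3] Let $P$ be defined in the same way with $\pi$ in place of $\pi_\theta$. For every
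$\kappa>0$, the sequence defined in~\eqref{eq:r} satisfies $r(n)=O(e^{-\kappa\Gamma_\alpha(n)})$.
\item[R] The function $\rho$ is non-decreasing and $t\mapsto\rho(t)/t$ is non-increasing on $(0,1)$.
\end{description}

The last condition in A2 only excludes points from which no move is ever accepted. Assumption~R
holds for $\rho(t)=t^a$ with $a\in[0,1]$, both endpoints included.

The setting of~\cite{FJLS} is a special case. Indeed, R is a part of the assumptions R3 and R4
made there. If $q$ is symmetric with $\inf q>0$ and $\sup\pi<\infty$, then
$P(x,\cdot)\ge(\inf q/\sup\pi)\,\pi$, so $r(n)$ decays geometrically. If in that setting $\pi$
has zeros, the chain enters $\{\pi>0\}$ in finite time and stays there, and our results apply on
this set from that time on.

Assumption A3 also covers subgeometric samplers. Suppose that $P$ is irreducible and aperiodic,
and that $PV\le V-\phi(V)+C\un_A$, where $A$ is petite, $V\ge1$, $\pi(V)<\infty$, and $\phi$ is
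positive, concave, non-decreasing and differentiable with $\phi(v)=cv/(\ln v)^p$ for large $v$.
Then $r(n)=O(\exp(-c'n^{1/(1+p)}))$ by~\cite[Proposition~2.5 and Section~2.3]{DFMS}, so A3 holds
for $\alpha>p/(1+p)$. See~\cite[Section~3.2]{DFMS} for drift conditions of this kind for random
walk Metropolis chains on targets with tails $\exp(-|x|^m)$, $m<1$, which are not geometrically
ergodic.

\subsection{Convergence results}

Set $\nu_\alpha=\alpha/2$ if $\alpha<1$ and $\nu_1=\min(1/2,1/\mu)$, and let
$\widehat Z_n=\sum_i\theta_n(i)/\rho(\theta_n(i))$.

\begin{thm}\label{thm:main}
Let $\alpha\in(0,1]$, $\gamma>0$ and $\mu>0$, and assume A1, A2, A3 and R. For any, possibly
random, initial condition and any bounded measurable $f:\X\to\R$, the following hold.
\begin{enumerate}
\item[(i)] Almost surely $\theta_n\to\ts$, and more precisely $n^\nu|\theta_n-\ts|\to0$ for every
$\nu<\nu_\alpha$.
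\item[(ii)] Almost surely, $\frac1n\sum_{k=1}^nf(X_k)\to\pi_{\ts}(f)$.
\item[(iii)] Almost surely, $\frac1n\sum_{k=1}^n\widehat Z_{k-1}w_kf(X_k)\to\pi(f)$.
\item[(iv)] If $-1$ is not an eigenvalue of $P_{\ts}$ on $L^2(\pi_{\ts})$, then
\[
\E[f(X_n)]\to\pi_{\ts}(f)\qquad\text{and}\qquad\E\big[\widehat Z_{n-1}w_nf(X_n)\big]\to\pi(f).
\]
This aperiodicity condition holds if $q>0$ on $A\times A$ for some $A$ with $\lambda(A)>0$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:main} thus contains all the conclusions of~\cite[Theorem~3.1]{FJLS}.

Assumption A3 is an average over the starting point. It gives no bound from a given point, and
the adaptation could steer the chain towards points from which mixing is very slow. We must
therefore control the position and the weights together. The first step is a joint recurrence
property.

\begin{prop}\label{prop:rec}
Assume A1, A2, A3 and R. Let $G\subset\X$ satisfy $\pi(G)>0$ and let $\eps>0$. For any initial
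condition, almost surely, there are infinitely many $n$ such that $X_n\in G$ and
$|\theta_n-\ts|<\eps$.
\end{prop}

To prove it, we do not freeze the parameter. We let the initial value of $\ln\tu$ be distributed
according to the Lebesgue measure, which the updates distort by a factor at most $S_n^C$. We then
estimate a Feynman-Kac semigroup of the \emph{pair} $(X_n,\ln\tu_n)$ in $L^2$. The one-step
estimate holds uniformly on $\Theta$, up to the boundary. This is the only place where the full
strength of A3 is needed.

The second step provides a set $G$ from which convergence is very likely. Let
$\eps_0=\frac12\min_i\ts(i)$.

\begin{prop}\label{prop:loc}
Assume A1, A2, A3 and R. Let $f:\X\to[0,1]$ be measurable and let $\nu\in[0,\nu_\alpha)$. There
exist a set $G$ with $\pi(G)\ge1/2$ and constants $N_0,C$ with the following property. For any
deterministic initial condition such that $X_0\in G$, $|\theta_0-\ts|\le\eps_0/2$ and
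$N:=\lfloor g(S_0)^{1/\alpha}\rfloor\ge N_0$,
\begin{gather}
\P\Big(n^\nu|\theta_n-\ts|\to0\ \text{ and }\ \frac1n\sum_{k=1}^nf(X_k)\to\pi_{\ts}(f)\Big)
\ge1-\frac CN,\label{eq:loc1}\\
\limsup_{n\to\infty}\E[f(X_n)]\le C_\star\,\pi_{\ts}(f)+\frac CN,\label{eq:loc2}
\end{gather}
where $C_\star$ depends only on $d$ and $\alpha$.
\end{prop}

Several of our tools are classical. The link between mixing rates and weak Poincar\'e
inequalities is due to R\"ockner and Wang~\cite{RW}; see~\cite{ALPW} for Markov chains.
Deviation bounds through norms of Feynman-Kac operators are found, for homogeneous processes,
in~\cite{Lez,Wu}. The scheme ``recurrence, then lock-in near the limit'' appears
in~\cite{Ben,Bor,KB}. We use the martingale decomposition of~\cite{BMP}, with approximate
solutions of the Poisson equation in the spirit of~\cite{AF1,AF2}. The fact that reweighted
observations are centered whatever the current bias is also exploited in~\cite{BB,ELM}.

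Finally, the asymptotics of the stepsizes found in~\cite[Corollary~3.6]{FJLS} extend to our
setting. This includes the range $\alpha<1/2$, where they were observed numerically
in~\cite[Section~5.1]{FJLS}.

\begin{cor}\label{cor:step}
Under A1, A2, A3 and R, almost surely, $n\gamma_n^{1/\alpha}$ converges to
$(1-\alpha)\gamma^{1/\alpha-1}Z_{\ts}$ if $\alpha<1$, and to $Z_{\ts}/\mu$ if $\alpha=1$.
\end{cor}

\section{Optimality of the mixing assumption}\label{sec:sharp}

\begin{thm}\label{thm:sharp}
Let $\alpha\in(0,1]$, $\gamma>0$, $\mu>0$ and $\rho(t)=t^a$ with $a\in(0,1)$. For every
$\kappa>0$, there exist a countable space $\X$, a measure $\lambda$, a finite partition, a bounded
density $\pi$ and a symmetric proposal density $q$ satisfying A1, A2 and
\[
r(n)=O\big(e^{-\kappa\Gamma_\alpha(n)}\big),
\]
together with a deterministic initial condition, such that with positive probability $\theta_n$
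does not converge to $\ts$ and $(X_n)$ visits each state only finitely often. In particular,
each of the conclusions (i), (ii) and (iii) of Theorem~\ref{thm:main} fails.
\end{thm}

Thus a bound $r(n)=O(\bar r(n))$ guarantees convergence if $-\ln\bar r(n)/\Gamma_\alpha(n)$ tends
to infinity, and does not if this ratio is bounded. This is the sense in which A3 is optimal. We
do not claim that A3 is necessary for each individual target and partition, and the number of
strata in our examples grows with $\kappa$.

\paragraph{The model.}
Let $\X=\{1,2,\dots\}\times\{1,\dots,d\}$ and $I(y,i)=i$. We call $y$ the level and $i$ the
label. From $(y,i)$, each state $(y\pm1,j)$ is proposed with probability $p_y^\pm/d$, where
$p_1^-=0$. With the remaining probability, $(y,i)$ itself is proposed. Give the mass $\lambda_y$
to each point of level $y$, where $\lambda_1=1$ and $\lambda_{y+1}p^-_{y+1}=\lambda_yp_y^+$. The
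proposal density with respect to $\lambda$ is then symmetric. The target gives probability
$\varpi_y/d$ to $(y,i)$, so that $\ts=(1/d,\dots,1/d)$ and
\[
\eta_y:=\frac{\pi(y+1,j)}{\pi(y,i)}=\frac{\varpi_{y+1}\,p^-_{y+1}}{\varpi_y\,p_y^+}.
\]
Under $P_\theta$, a proposal from $(y,i)$ to $(y+1,j)$ is accepted with probability
\begin{equation}\label{eq:accept}
1\wedge\eta_y\big(\theta(i)/\theta(j)\big)^a .
\end{equation}
With a parameter $E\ge2$ and $H_y=(y!)^6$, we choose (the formulas for $p_y^-$ being for $y\ge2$)
\begin{align}
\alpha<1:&\quad p_y^+=\frac9{40y^b},\quad p_y^-=\frac1{40y^b},\quad\varpi_y\propto e^{-Ey},
&&\text{so that } \frac{e^{-E}}{9\cdot2^{b}}\le\eta_y\le1;\label{eq:model1}\\
\alpha=1:&\quad p_y^+=\frac1{4H_y},\quad p_y^-=\frac1{4y^2H_y},\quad\varpi_y\propto(y!)^{-E},
&&\text{so that }\eta_y=(y+1)^{-E-8}.\label{eq:model2}
\end{align}
In both cases $\pi$ is bounded, and A1 and A2 hold.

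The mechanism is as follows. The proposal has an upward drift, which the unbiased sampler
cancels by rejections. The adaptive chain waits so long at each state that the current stratum
becomes heavily penalized. By~\eqref{eq:accept}, upward proposals are then accepted. At higher
levels the waiting times are longer, which compensates for the decrease of the stepsizes.

If the exponent $b$ in~\eqref{eq:model1} is replaced by any $b'\in(0,b)$, then
Lemma~\ref{lem:toy} below gives $r(n)=O(\exp(-cn^{1/(1+b')}))$, and Theorem~\ref{thm:main}
applies. These chains have no spectral gap, since their holding probabilities tend to one.

\section{Proofs}\label{sec:proofs}

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm on $\R^d$. The
letters $c$ and $C$ stand for positive constants whose values may vary.

Under R, the function $\rho$ is bounded. Multiplying $\rho$ by a constant and dividing $\gamma$
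by the same constant changes neither $(X_n,\tu_n)$ nor the statements to be proved. We may
therefore assume that $\sup\rho=1$. Then
\begin{equation}\label{eq:rho}
t\le\rho(t)\le1,\qquad\text{and $u\mapsto\ln\rho(e^u)$ is non-decreasing and $1$-Lipschitz.}
\end{equation}
The function $u\mapsto\ln g(e^u)$ is increasing and $b$-Lipschitz, because $s/(1+s)\le\ln(1+s)$.

\subsection{Preliminary estimates}

\paragraph{The kernels.}
If $\max_i|\ln\theta(i)-\ln\theta'(i)|\le\Delta$, then~\eqref{eq:rho} gives
$e^{-2\Delta}p_{\theta'}\le p_\theta\le e^{2\Delta}p_{\theta'}$. Hence
\begin{equation}\label{eq:kernels}
P_\theta(x,\cdot)\le e^{2\Delta}P_{\theta'}(x,\cdot)+2\Delta\,\delta_x,\qquad
\int|p_\theta(x,\cdot)-p_{\theta'}(x,\cdot)|\,\rmd\lambda\le e^{2\Delta}-1 .
\end{equation}
If the two kernels are run from $x$ with the same proposal and the same uniform variable, the
last integral bounds the probability that the outcomes differ.

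\paragraph{The updating rule.}
Let $c_\alpha=1/(1-\alpha)$ if $\alpha<1$, and $c_\alpha=\mu$ if $\alpha=1$.

\begin{lem}\label{lem:det}
Along every trajectory, $S_{n+1}-S_n\ge\gamma\min_i\tu_0(i)/g(S_n)$, so that $S_n\to\infty$. The
ratio
\[
\frac{g(S_{n+1})^{1/\alpha}-g(S_n)^{1/\alpha}}{w_{n+1}}
\]
tends to $c_\alpha\gamma$. When $S_n\ge1$, it lies between two positive constants which depend
only on $\alpha,\gamma,\mu$.
\end{lem}

\begin{proof}
The first claim follows from $S_n\rho(\theta_n(i))\ge\tu_n(i)\ge\tu_0(i)$. The derivative of
$u\mapsto g(e^u)^{1/\alpha}$ is $c_\alpha\chi(u)g(e^u)$, where $\chi(u)=e^u/(1+e^u)$ if
$\alpha<1$ and $\chi=1$ if $\alpha=1$. Let $x=\gamma_{n+1}w_{n+1}\le\gamma/g(S_n)$. By the mean
value theorem, the ratio equals
$c_\alpha\gamma\,\chi(u)\frac{g(e^u)}{g(S_n)}\frac{\ln(1+x)}x$ for some
$u\in[\ln S_n,\ln S_n+x]$. Since $1\le g(e^u)/g(S_n)\le e^{bx}$, the other claims follow.
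\end{proof}

We shall use the coordinates $\ell_n=(\ln\tu_n(i))_{1\le i\le d}$. For $\ell\in\R^d$, set
\[
S(\ell)=\sum_ie^{\ell(i)},\qquad\theta_\ell(i)=\frac{e^{\ell(i)}}{S(\ell)},\qquad
\bar\gamma(\ell)=\frac\gamma{g(S(\ell))},\qquad W_\ell=W_{\theta_\ell}.
\]
Then $\ell_{n+1}=\Phi_{I(X_{n+1})}(\ell_n)$, where
\[
\Phi_i(\ell)=\ell+\psi_i(\ell)e_i,\qquad\psi_i=\ln(1+z_i),\qquad
z_i(\ell)=\bar\gamma(\ell)\frac{\rho(\theta_\ell(i))}{\theta_\ell(i)} .
\]
Since the coordinates of $\ell_n$ are non-decreasing,
\begin{equation}\label{eq:work}
\sum_{k<n}\psi_{I(X_{k+1})}(\ell_k)=\sum_{k<n}|\ell_{k+1}-\ell_k|_1=|\ell_n-\ell_0|_1 .
\end{equation}
Let $\mathcal D=\{\ell:\bar\gamma(\ell)\le1\wedge\frac1{2b}\}$. By Lemma~\ref{lem:det}, every
trajectory enters $\mathcal D$ and then stays in it.

\begin{lem}\label{lem:Phi}
There is a constant $C_0$ such that, for all $i$:
\begin{enumerate}
\item[(a)] $|\Phi_i(\ell)-\Phi_i(\ell')|_1\le e^{C_0\psi_i(\ell)}|\ell-\ell'|_1$ whenever
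$|\ell-\ell'|_1\le1$;
\item[(b)] for $y\in\X_i$ and any measurable $u:\R^d\to[0,\infty)$,
\[
\int_{\mathcal D}e^{-2C_0\psi_i(\ell)}\,\frac{u(\Phi_i(\ell))}{W_\ell(y)}\,\rmd\ell
\le\int_{\R^d}\frac{u(\ell)}{W_\ell(y)}\,\rmd\ell .
\]
\end{enumerate}
\end{lem}

\begin{proof}
The function $\ln z_i$ is Lipschitz on $\R^d$, and $v\mapsto\ln\ln(1+e^v)$ is $1$-Lipschitz. So
$\ln\psi_i$ is Lipschitz, and $|\psi_i(\ell)-\psi_i(\ell')|\le C\psi_i(\ell)|\ell-\ell'|_1$ when
$|\ell-\ell'|_1\le1$. This gives (a).

For (b), fix all the coordinates but the $i$-th. The corresponding section of $\mathcal D$ is an
interval. We have $\partial_i\ln S=\theta_\ell(i)$ and
$\partial_i\ln\theta_\ell(i)=1-\theta_\ell(i)$, hence $\partial_i\ln z_i\ge-1-b\,\theta_\ell(i)$
almost everywhere. On $\mathcal D$, the number $x=\theta_\ell(i)z_i$ is at most
$1\wedge\frac1{2b}$. Thus $x\le2\ln(1+x)\le2\psi_i$ and
\[
1+\partial_i\psi_i\ge\frac{1-bx}{1+z_i}\ge e^{-2bx-\psi_i}\ge e^{-(1+4b)\psi_i}.
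\]
The locally Lipschitz map $\ell(i)\mapsto\ell(i)+\psi_i(\ell)$ is therefore increasing on the
section, with derivative at least $e^{-(1+4b)\psi_i}$. Moreover
$W_{\Phi_i(\ell)}(y)\le e^{\psi_i(\ell)}W_\ell(y)$ by~\eqref{eq:rho}. A one-dimensional change of
variables gives (b) as soon as $C_0\ge1+2b$.
\end{proof}

\paragraph{Functional inequalities.}
Let $\cE(f)=\langle f,(\Id-P)f\rangle_\pi$. The kernel $P_\theta$ is reversible for the
unnormalized measure $\tilde\pi_\theta=\pi/W_\theta\ge\pi$. Since $W_\theta\le1$, we have for
\emph{all} $\theta\in\Theta$
\begin{equation}\label{eq:dirichlet}
\langle f,(\Id-P_\theta)f\rangle_{\tilde\pi_\theta}
=\frac12\iint(f(x)-f(y))^2\Big[\frac{\pi(x)q(x,y)}{W_\theta(x)}\wedge
\frac{\pi(y)q(y,x)}{W_\theta(y)}\Big]\lambda(\rmd x)\lambda(\rmd y)\ge\cE(f).
\end{equation}

\begin{lem}\label{lem:wpi}
For $s\ge2$, let $\beta(s)=\inf_{n\ge1}e^{4n/s}r(n)^2$. For all bounded $f$,
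\begin{equation}\label{eq:wpi}
\Var_\pi(f)\le s\,\cE(f)+\beta(s)\|f\|_\infty^2 .
\end{equation}
Under A3, for all $p,c,M>0$, we have $\beta(s)=O(s^{-p})$ as $s\to\infty$, and
$\beta(c\,g(e^t))=O(e^{-Mt})$ as $t\to\infty$.
\end{lem}

\begin{proof}
For $x\in[-1,1]$ we have $1\le s(1-x)+e^{4n/s}x^{2n}$, because either $x\le1-1/s$ or
$x>1-1/s\ge e^{-2/s}$. Integrating against the spectral measure of $f-\pi(f)$ for $P$
gives~\eqref{eq:wpi}. The first bound on $\beta$ is obtained with $n=\lceil s\rceil$. For
$s=c\,g(e^t)$, take $n=\lceil ts\rceil$. Then $e^{4n/s}\le e^{4t+2}$. Moreover
$n\ge ct^{1/(1-\alpha)}$ if $\alpha<1$, and $n\ge cte^{\mu t}$ if $\alpha=1$. In both cases
$\Gamma_\alpha(n)\ge c't$ for large $t$, and A3 gives the second bound.
\end{proof}

The following inequality spares us any assumption on the negative part of the spectrum. Let $m$
be a finite measure and $T$ a bounded non-negative kernel such that $m(\rmd x)T(x,\rmd y)$ is
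symmetric. For bounded $f\ge0$,
\begin{equation}\label{eq:positivity}
\|Tf\|_m^2\le\langle v,Tv\rangle_m,\qquad\text{where }v=\Big(\frac{f^2+(Tf)^2}2\Big)^{1/2}.
\end{equation}
Indeed, the left-hand side is the integral of $\frac12[Tf(x)f(y)+f(x)Tf(y)]$ against
$m(\rmd x)T(x,\rmd y)$, and this integrand is at most $v(x)v(y)$ by the Cauchy-Schwarz inequality
in $\R^2$.

\subsection{Proof of Proposition~\ref{prop:rec}: recurrence}

We begin with the one-step estimate.

\begin{lem}\label{lem:FK}
Let $\theta\in\Theta$, $s\ge2$ and $\delta\in(0,1]$. Let $\varphi$ satisfy
$\|\varphi\|_\infty\le1$ and $\pi(\varphi)\le-\delta$. Let $0\le\omega\le\delta/(2s)$,
$V=\omega W_\theta\varphi$ and $Tf=e^{V/2}P_\theta(e^{V/2}f)$. Then, for all bounded $f\ge0$,
\[
\|Tf\|^2_{\tilde\pi_\theta}\le\|f\|^2_{\tilde\pi_\theta}+5\beta(s)\|f\|_\infty^2 .
\]
\end{lem}

\begin{proof}
Let $v$ be as in~\eqref{eq:positivity}, $z=e^{V/2}v$ and $\sigma^2=\Var_\pi(z)$. Expanding $z$
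around its mean gives
$\pi(z^2\varphi)\le-\delta\,\pi(z)^2+2\pi(z)\sigma+\sigma^2\le2\sigma^2/\delta$. Since
$1-e^{-V}\le V$ and $W_\theta\tilde\pi_\theta=\pi$, it follows from~\eqref{eq:wpi} that
\[
\|z\|_{\tilde\pi_\theta}^2-\|v\|_{\tilde\pi_\theta}^2\le\omega\,\pi(z^2\varphi)
\le\sigma^2/s\le\cE(z)+\beta(s)\|z\|_\infty^2 .
\]
By~\eqref{eq:positivity} and~\eqref{eq:dirichlet},
\[
\|Tf\|_{\tilde\pi_\theta}^2\le\langle z,P_\theta z\rangle_{\tilde\pi_\theta}
\le\|z\|_{\tilde\pi_\theta}^2-\cE(z)
\le\tfrac12\|f\|_{\tilde\pi_\theta}^2+\tfrac12\|Tf\|_{\tilde\pi_\theta}^2+\beta(s)\|z\|_\infty^2 .
\]
Finally $|V|\le1/4$, so that $2\|z\|_\infty^2\le2e^{3/4}\|f\|_\infty^2\le5\|f\|_\infty^2$.
\end{proof}

Fix $G$ with $\pi(G)>0$, $\eps\in(0,1)$ and $\bar\ell\in\mathcal D$. We write $\P_{x,\ell}$ for
the law of the algorithm started from $(x,\ell)$, and $\P_{\pi,\ell}$ when $X_0\sim\pi$. Let
$\sigma(t)=\inf\{n:\ln S_n\ge t\}$, and define
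\begin{align*}
\mathcal A&=\{\text{there is no $n\ge0$ with $X_{n+1}\in G$ and $|\theta_n-\ts|<2\eps$}\},\\
\mathcal A_t&=\{\text{there is no $n<\sigma(2t)$ with $X_{n+1}\in G$ and $|\theta_n-\ts|<\eps$}\}.
\end{align*}
Steps 1 to 4 show that $\P_{\pi,\bar\ell}(\mathcal A)=0$. They involve two parameters,
$\Lambda\ge1$ and $t$. The constants $C$ depend on neither of them, and $t$ is always taken
larger than a threshold which may depend on~$\Lambda$.

Let $\Omega=\{\ell:\ \ell(i)\ge\bar\ell(i)\text{ for all }i,\ \ln S(\ell)\le2t+1\}$, which is a
subset of $\mathcal D$. It contains the cube $Q=\bar\ell+[0,1]^d$, on which $\ln S<t$. A
trajectory started in $\Omega$ does not return to $\Omega$ after leaving it, and $\ln S_n$
increases by at most $\ln2$ at each step. By~\eqref{eq:rho} and Lemma~\ref{lem:det},
\begin{equation}\label{eq:Omega}
\operatorname{diam}\Omega\le Ct,\qquad
\int_\Omega\tilde\pi_{\theta_\ell}(\X)\,\rmd\ell\le e^{Ct},\qquad
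\ell_0,\ell_n\in\Omega\ \Longrightarrow\ n\le e^{Ct}.
\end{equation}

\paragraph{Step 1: an additive functional which is large on $\mathcal A_t$.}
Let
\[
\varphi(x,\theta)=\langle\theta-\ts,e_{I(x)}-\theta\rangle+\frac{\eps^2}2
-\big(\eps^2-|\theta-\ts|^2\big)_+\frac{\un_G(x)}{\pi(G)} .
\]
This function is bounded by $B=3+1/\pi(G)$, and is Lipschitz in $\theta$ uniformly in $x$. The
mean of its first term under $\pi$ is $-|\theta-\ts|^2$, so that
\begin{equation}\label{eq:mean}
\pi(\varphi(\cdot,\theta))\le-\eps^2/2\qquad\text{for all }\theta\in\Theta .
\end{equation}
Define
\[
V(x,\ell)=\Lambda\,\bar\gamma(\ell)W_\ell(x)\varphi(x,\theta_\ell)\un_{\{\ln S(\ell)\ge t\}},
\qquad\cV_n=\sum_{k<n}V(X_{k+1},\ell_k).
\]
Write $h_k=\gamma_{k+1}w_{k+1}$. The diameter of $\Theta$ is $\sqrt2$, so~\eqref{eq:update} gives
\[
h_k\langle\theta_k-\ts,e_{I(X_{k+1})}-\theta_k\rangle
\ge\tfrac12|\theta_{k+1}-\ts|^2-\tfrac12|\theta_k-\ts|^2-3h_k^2 .
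\]
Let $\ell_0\in Q$. For $\sigma(t)\le k<\sigma(2t)$ we have $3h_k\le\eps^2/4$, and the sum of these
$h_k$ is at least $\ln(S_{\sigma(2t)}/S_{\sigma(t)})\ge t-1$. On $\mathcal A_t$, the last term of
$\varphi(X_{k+1},\theta_k)$ vanishes for these $k$. Hence
\begin{equation}\label{eq:large}
\ell_{\sigma(2t)}\in\Omega,\qquad\text{and on }\mathcal A_t,\quad
\cV_{\sigma(2t)}\ge\Lambda\Big(\frac{\eps^2(t-1)}4-1\Big)\ge\frac{\Lambda\eps^2t}8 .
\end{equation}

\paragraph{Step 2: symmetrization.}
Set
\[
\cV_n'=\sum_{k<n}\Big[\tfrac12V(X_k,\ell_k)+\tfrac12V(X_{k+1},\ell_k)
-C_0\psi_{I(X_{k+1})}(\ell_k)\Big].
\]
On $\{\ln S\ge t\}$, both $|V|$ and the local Lipschitz constant of $V(x,\cdot)$ are at most
$C\Lambda/g(e^t)\le1$. Therefore $|V(x,\ell_{k+1})-V(x,\ell_k)|\le|\ell_{k+1}-\ell_k|_1$, except
at the single step at which $\ln S$ crosses $t$, where this difference is at most $1$. In
addition, $h_k\le2\ln(S_{k+1}/S_k)$. By~\eqref{eq:work} and~\eqref{eq:Omega}, whenever
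$\ell_0,\ell_n\in\Omega$,
\begin{equation}\label{eq:sym}
|\cV_n-\cV_n'|\le Ct\qquad\text{and}\qquad|\cV'_n|\le C\Lambda t .
\end{equation}

\paragraph{Step 3: an $L^2$ bound on $\X\times\R^d$.}
Let
\[
u_n(x,\ell)=\un_\Omega(\ell)\,\E_{x,\ell}\big[e^{\cV_n'}\un_\Omega(\ell_n)\big],\qquad
J_n=\int_{\R^d}\|u_n(\cdot,\ell)\|^2_{\tilde\pi_{\theta_\ell}}\,\rmd\ell .
\]
By the Markov property, $u_{n+1}(\cdot,\ell)=T_\ell f_\ell$ for $\ell\in\Omega$, where
\[
T_\ell f=e^{V(\cdot,\ell)/2}P_{\theta_\ell}\big(e^{V(\cdot,\ell)/2}f\big),\qquad
f_\ell(y)=e^{-C_0\psi_{I(y)}(\ell)}\,u_n\big(y,\Phi_{I(y)}(\ell)\big).
\]
Apply Lemma~\ref{lem:Phi}(b) to $u_n(y,\cdot)^2$ and integrate with respect to $\pi(\rmd y)$. This
gives $\int_\Omega\|f_\ell\|^2_{\tilde\pi_{\theta_\ell}}\rmd\ell\le J_n$. By~\eqref{eq:mean},
Lemma~\ref{lem:FK} applies to each $T_\ell$, with the function $\varphi(\cdot,\theta_\ell)/B$ and
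with
\[
\delta=\frac{\eps^2}{2B},\qquad s=\frac{\eps^2g(e^t)}{4B^2\Lambda\gamma}.
\]
Since $\|f_\ell\|_\infty\le e^{C\Lambda t}$ by~\eqref{eq:sym}, we obtain
$J_{n+1}\le J_n+\beta(s)e^{C\Lambda t}$. By~\eqref{eq:Omega}, $J_0\le e^{Ct}$, and $u_n=0$ for
$n>e^{Ct}$. For fixed $\Lambda$, Lemma~\ref{lem:wpi} shows that $\beta(s)$ decays faster than any
exponential in $t$. Hence $\sup_nJ_n\le e^{Ct}+1$ for large $t$.

Using $\pi\le\tilde\pi_\theta$, the Cauchy-Schwarz inequality and the first bound
in~\eqref{eq:sym}, we deduce that
\[
\sum_{n\ge0}\int_Q\E_{\pi,\ell}\big[e^{\cV_n}\un_\Omega(\ell_n)\big]\,\rmd\ell\le e^{Ct}.
\]
Together with~\eqref{eq:large}, this yields
$\int_Q\P_{\pi,\ell}(\mathcal A_t)\,\rmd\ell\le e^{(C-\Lambda\eps^2/8)t}$. Neither $\mathcal A_t$
nor $C$ depends on $\Lambda$, so
\begin{equation}\label{eq:averaged}
\int_Q\P_{\pi,\ell}(\mathcal A_t)\,\rmd\ell=O(e^{-Mt})\qquad\text{for every }M>0 .
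\end{equation}

\paragraph{Step 4: removing the average over the initial weights.}
Let $\ell\in\bar\ell+[0,e^{-C_1t}]^d$, where $C_1$ will be chosen large. Run two copies
$(X_n,\ell_n)$ and $(X_n',\ell_n')$ from $(X_0,\bar\ell)$ and $(X_0,\ell)$, with $X_0\sim\pi$. Use
the same proposals and uniform variables as long as their positions agree. Let $\tau$ be the exit
time of $(\ell_n)$ from $\Omega$. If $n<\tau$ and the positions agree up to time $n$, then
Lemma~\ref{lem:Phi}(a), \eqref{eq:work} and~\eqref{eq:Omega} give by induction
\[
|\ell_n-\ell_n'|_1\le e^{C_0|\ell_n-\bar\ell|_1}|\ell-\bar\ell|_1\le e^{(C-C_1)t}.
\]
By~\eqref{eq:kernels} and~\eqref{eq:Omega}, we can fix $C_1$ so that this bound is at most
$e^{-t}$, and so that the positions agree up to time $\tau$ with probability at least $1-e^{-t}$.

When they do, $|\theta_n-\theta'_n|\le\eps$ for $n<\tau$, and
$\ln S'_{\tau-1}\ge2t+1-\ln2-e^{-t}\ge2t$. So if the first copy realizes $\mathcal A$, the second
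realizes $\mathcal A_t$. Thus $\P_{\pi,\bar\ell}(\mathcal A)\le e^{-t}+\P_{\pi,\ell}(\mathcal A_t)$.
Averaging over $\ell$ and using~\eqref{eq:averaged},
\[
\P_{\pi,\bar\ell}(\mathcal A)\le e^{-t}+e^{dC_1t}\int_Q\P_{\pi,\ell}(\mathcal A_t)\,\rmd\ell
\xrightarrow[t\to\infty]{}0 .
\]

\paragraph{Step 5: arbitrary initial conditions.}
Start from any $(x,\ell)\in\X\times\mathcal D$, and let $\tau$ now be the time of the first
accepted proposal. Before $\tau$ the chain stays at $x$, and $\theta_n(I(x))$ increases. At each
of these steps the acceptance probability is therefore at least
\[
\int q(x,y)\wedge\frac{W_\ell(x)\pi(y)q(y,x)}{\pi(x)}\,\lambda(\rmd y),
\]
which is positive by A1 and A2. Hence $\tau<\infty$ almost surely. On each event
$\{\tau=n,\ I(X_\tau)=i\}$, the vector $\ell_\tau\in\mathcal D$ is deterministic, and the law of
$X_\tau$ is absolutely continuous with respect to $\pi$. Step~4 and the Markov property give
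$\P_{x,\ell}(\mathcal A)=0$.

For a general initial condition, apply this at every time at which $\ell_n\in\mathcal D$. Almost
surely, there are infinitely many $n$ with $X_{n+1}\in G$ and $|\theta_n-\ts|<2\eps$. Since
$\theta_{n+1}-\theta_n\to0$ and $\eps$ is arbitrary, the proposition is proved. \qed

\subsection{Proof of Proposition~\ref{prop:loc}: lock-in}

Let $\cK=\{\theta\in\Theta:|\theta-\ts|\le\eps_0\}$, a compact subset of $\Theta$. For
$\theta\in\cK$ we have $c\le W_\theta\le1$ and $c\le\pi_\theta/\pi\le C$, and these two functions
are Lipschitz in $\theta$, uniformly in $x$. By~\eqref{eq:kernels}, there is $C_\cK$ such that
\begin{equation}\label{eq:dom}
P_\theta\le(1+C_\cK|\theta-\theta'|)P_{\theta'}+C_\cK|\theta-\theta'|\,\Id
\qquad\text{for }\theta,\theta'\in\cK .
\end{equation}
In particular $\theta\mapsto P_\theta(x,\cdot)$ is Lipschitz on $\cK$ in total variation,
uniformly in $x$. We write $\bar P_\theta=(\Id+P_\theta)/2$.

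\begin{lem}\label{lem:frozen}
Let $p>0$ and let $k\ge1$ be an integer. The following bounds hold as $L\to\infty$, uniformly in
$\theta\in\cK$, in $\|f\|_\infty\le1$, in $\omega\in[0,1/2]$ and in sets $B$ with $\pi(B)\le1/2$.
\begin{enumerate}
\item[(a)] $\|\bar P_\theta^Lf-\pi_\theta(f)\|_\pi^2=O(L^{-p})$.
\item[(b)] If $(Y_j)$ has kernel $R=(1-\omega)P_\theta+\omega\Id$ and $Y_0\sim\pi_\theta$, then
$\P(Y_1,\dots,Y_L\in B)=O(L^{-p})$.
\item[(c)] $\|P_\theta^L\bar P_\theta^kf-\pi_\theta(f)\|_\pi^2=O(L^{-2k})$.
\end{enumerate}
\end{lem}

\begin{proof}
We may work in $L^2(\pi_\theta)$. By~\eqref{eq:dirichlet} and~\eqref{eq:wpi}, for bounded $v$ and
$s\ge2$,
\begin{equation}\label{eq:wpiK}
\Var_{\pi_\theta}(v)\le Cs\,\langle v,(\Id-R)v\rangle_{\pi_\theta}+C\beta(s)\|v\|_\infty^2 .
\end{equation}
For (a), let $a_j=\Var_{\pi_\theta}(\bar P_\theta^jf)$. The spectrum of $\bar P_\theta$ lies in
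$[0,1]$, so $a_j-a_{j+1}\ge\langle v,(\Id-\bar P_\theta)v\rangle$ with $v=\bar P_\theta^jf$.

For (b), let $T=\un_BR\un_B$ and $a_j=\|T^j\un_B\|^2$. Let $v$ be associated with $T^j\un_B$ as
in~\eqref{eq:positivity}. Then $0\le v\le\un_B$ and $\|v\|^2\le a_j$. Moreover
$\Var_{\pi_\theta}(v)\ge\pi_\theta(B^c)\|v\|^2\ge c\|v\|^2$, and
$a_{j+1}\le\|v\|^2-\langle v,(\Id-R)v\rangle$.

In both cases~\eqref{eq:wpiK} gives $a_{j+1}\le(1-c/s)a_j+C\beta(s)/s$, and hence
$a_L\le e^{-cL/s}+C\beta(s)$. With $s=\sqrt L$, this decays faster than any power of $L$. This
proves (a). It also proves (b), since the probability in question is
$\langle\un_B,T^{L-1}\un_B\rangle\le a_{L-1}^{1/2}$.

Finally, $|x|^L(\frac{1+x}2)^k$ is at most $(\frac{1+x}2)^L$ on $[0,1]$ and at most $(k/L)^k$ on
$[-1,0]$. So (c) follows from (a) and the spectral theorem.
\end{proof}

In the rest of this subsection we \emph{shift the time index}, so that the run starts at the time
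$N$ defined in Proposition~\ref{prop:loc}. This affects neither~\eqref{eq:loc1}
nor~\eqref{eq:loc2}. Thus $N\le g(S_N)^{1/\alpha}<N+1$, and we take $N_0$ so large that
$S_N\ge1$. Let $\zeta=\inf\{n\ge N:\theta_n\notin\cK\}$. By Lemma~\ref{lem:det},
\begin{equation}\label{eq:steps}
c\,n^{-\alpha}\le\gamma_{n+1}\le C\,n^{-\alpha}\qquad\text{for }N\le n\le\zeta .
\end{equation}
Here and below, the constants $c$ and $C$ depend neither on $N$ nor on the starting point. Set
$M_n=\lceil n^{\alpha/3}\rceil$.

The next lemma shows that, from suitable starting points, the adaptive chain avoids any given
sequence of very small sets.

\begin{lem}\label{lem:avoid}
Let $(A_n)$ be measurable sets with $\pi(A_n)=O(n^{-d-5})$. There exist $N_0$ and a set $G$ with
$\pi(G)\ge1/2$ such that, if $N\ge N_0$, $X_N\in G$ and $\theta_N\in\cK$, then
\[
\P\big(X_n\in A_n\text{ for some }n\in[N,\zeta)\big)\le C/N .
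\]
\end{lem}

\begin{proof}
Let $\mathcal N_n\subset\cK$ be a $(1/n)$-net with at most $Cn^d$ points, and let
$R_{n,\theta}=\frac{(M_n+1)P_\theta+\Id}{M_n+2}$. For $B\subset\X$, let $\Xi_n^B$ be the set of
paths $(y_0,\dots,y_{M_n})$ such that either $y_j\in A_{n+j}$ for some $0\le j<M_n$, or
$y_1,\dots,y_{M_n}\in B$. Define
\[
\Psi_n^B(x)=\sum_{\theta\in\mathcal N_n}
\P\big(\text{the path of the $R_{n,\theta}$-chain started at $x$ lies in }\Xi_n^B\big).
\]
Suppose that $\pi(B)\le1/2$. Using $\pi\le C\pi_\theta$, the invariance of $\pi_\theta$ and
Lemma~\ref{lem:frozen}(b), we get $\pi(\Psi_n^B)\le Cn^{-4}$, uniformly in $B$. By Markov's
inequality we can choose $N_0$, independently of $B$, so that
\[
\mathcal T(B)=\bigcup_{n\ge N_0}\{\Psi_n^B>n^{-2}\}
\]
also has measure at most $1/2$. The map $\mathcal T$ is monotone, and it commutes with increasing
unions by monotone convergence. The set $B=\bigcup_{j\ge0}\mathcal T^j(\emptyset)$ therefore
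satisfies $\pi(B)\le1/2$ and $\mathcal T(B)=B$. Let $G=B^c$. Then $\Psi_n^B\le n^{-2}$ on $G$ for
all $n\ge N_0$.

For $n\ge N$, let $\mathcal B_n$ be the event that $n<\zeta$, $X_n\in G$, and one of the following
occurs:
\begin{itemize}
\item $X_{n+j}\in A_{n+j}$ for some $0\le j<M_n$ with $n+j\le\zeta$;
\item $n+M_n\le\zeta$ and $X_{n+1},\dots,X_{n+M_n}\in B$.
\end{itemize}
Condition on the past at time $n$, on the event $\{n<\zeta,\ X_n\in G\}$. Choose
$\theta\in\mathcal N_n$ within distance $1/n$ of $\theta_n$. For $j\le M_n$ we have
$|\theta_{n+j}-\theta|\le n^{-1}+CM_nn^{-\alpha}\le1/(C_\cK M_n)$, provided $N_0$ was chosen large
enough. By~\eqref{eq:dom}, $P_{\theta_{n+j}}\le(1+2/M_n)R_{n,\theta}$ as long as $n+j<\zeta$.
Continue the path after $\zeta$ with the kernel $R_{n,\theta}$. The law of the resulting $M_n$
steps is at most $(1+2/M_n)^{M_n}\le e^2$ times the law of the $R_{n,\theta}$-chain. On
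$\mathcal B_n$, this path lies in $\Xi_n^B$. Hence $\P(\mathcal B_n)\le e^2n^{-2}$, and
$\P(\bigcup_{n\ge N}\mathcal B_n)\le C/N$.

Suppose that no $\mathcal B_n$ occurs, and let $m\in[N,\zeta)$. Let $n$ be the last time in
$[N,m]$ at which $X_n\in G$. As the second alternative fails, $m-n<M_n$. As the first one fails,
$X_m\notin A_m$.
\end{proof}

We can now prove the proposition. Fix $\eta\in(0,\alpha/4)$ with $\nu+2\eta<\nu_\alpha$, and set
$L_m=\lceil m^\eta\rceil$. Let $k_\star$ be the smallest integer with $2k_\star\alpha/3\ge3d+8$.
Below, $F_\theta$ is any of the $d+1$ functions
\[
W_\theta\,\big(\un_{\X_i}-\ts(i)\big)\quad(1\le i\le d),\qquad\qquad f-\pi_\theta(f).
\]
They are bounded by $1$, they are Lipschitz in $\theta\in\cK$ uniformly in $x$, and
$\pi_\theta(F_\theta)=0$.

\paragraph{Step 1: the set $G$.}
Let $A_n$ be the set of $x$ such that, for some $\theta\in\cK$, one of the following holds:
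\begin{itemize}
\item $|\bar P_\theta^{L_m}F_\theta(x)|>1/n$ for one of the functions $F$ and some integer
$m\in[n/2,n]$;
\item $|P_\theta^{M_m}\bar P_\theta^{k_\star}f(x)-\pi_\theta(f)|>1/n$ for some integer
$m\in[n,2n]$.
\end{itemize}
These $O(n)$ expressions are $Cn$-Lipschitz in $\theta$. So $A_n$ is measurable, and on $A_n$ one
of them exceeds $1/(2n)$ at a point of a fixed net of $\cK$ of cardinality $O(n^{2d})$. By
Chebyshev's inequality and Lemma~\ref{lem:frozen}(a) and (c),
\[
\pi(A_n)=O\big(n^{2d+3}\,n^{-2k_\star\alpha/3}\big)=O(n^{-d-5}).
\]
We take for $G$ the set given by Lemma~\ref{lem:avoid}.

\paragraph{Step 2: averaging over a block.}
We claim that there is an event $\mathcal G$ of probability at least $1-C/N$ on which
$X_n\notin A_n$ for all $n\in[N,\zeta)$, and on which, for each $F$,
\begin{equation}\label{eq:block}
\Big|\sum_{k=m}^{n-1}F_{\theta_k}(X_{k+1})\Big|\le Cm^{\alpha/2+2\eta}
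\qquad\text{whenever }N\le m<n\le(m+\lceil m^\alpha\rceil)\wedge\zeta .
\end{equation}
Fix $m$, write $L=L_m$, and let $U_\theta=\frac12\sum_{j=0}^{L-1}\bar P_\theta^jF_\theta$. This
function is bounded by $L/2$ and is $CL^2$-Lipschitz in $\theta\in\cK$. Since
$(\Id-P_\theta)U_\theta=F_\theta-\bar P_\theta^LF_\theta$,
\[
F_{\theta_k}(X_k)=\big[U_{\theta_k}(X_{k+1})-P_{\theta_k}U_{\theta_k}(X_k)\big]
+\big[U_{\theta_k}(X_k)-U_{\theta_k}(X_{k+1})\big]+\bar P_{\theta_k}^LF_{\theta_k}(X_k).
\]
The first brackets, multiplied by $\un_{\{k<\zeta\}}$, are martingale increments bounded by $L$.
By the maximal Azuma-Hoeffding inequality, their partial sums over the block are all at most
$L^2\lceil m^\alpha\rceil^{1/2}$ in absolute value, except with probability $2e^{-L^2/2}$. The sum
of these probabilities over $m\ge N$ is at most $C/N$.

By~\eqref{eq:steps}, $\sum_k|\theta_{k+1}-\theta_k|\le C$ over the block. The second brackets
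therefore telescope to at most $L+CL^2$. The last terms add up to at most $1$ in absolute value if
$X_k\notin A_k$ for all $k\in[N,\zeta)$, because $m\in[k/2,k]$. The same telescoping shows that
replacing $F_{\theta_k}(X_k)$ by $F_{\theta_k}(X_{k+1})$ changes the sum by at most $C$. With
Lemma~\ref{lem:avoid}, the claim follows.

\paragraph{Step 3: convergence on $\mathcal G$.}
Let $D_n=S_n(\theta_n-\ts)$ and $a_k=\gamma_{k+1}S_k$. The updating rule gives the exact identity
\[
D_{k+1}-D_k=a_k\,W_{\theta_k}(X_{k+1})\big(e_{I(X_{k+1})}-\ts\big).
\]
Set $m_0=N$, $m_{j+1}=m_j+\lceil m_j^\alpha\rceil$ and $\xi=\alpha/2-2\eta>0$. We have
$|\ln a_{k+1}-\ln a_k|\le(1+b)\gamma_{k+1}$. By~\eqref{eq:steps}, the maximum and the total
variation of $(a_k)$ on $[m_j,m_{j+1}\wedge\zeta]$ are thus at most
$Ca_{m_j}\le CS_{m_j}m_j^{-\alpha}$. Summation by parts and~\eqref{eq:block} give
\[
|D_n-D_{m_j}|\le CS_{m_j}m_j^{-\xi}\qquad\text{for }m_j\le n\le m_{j+1}\wedge\zeta .
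\]
Consequently, for $m_J\le n\le m_{J+1}\wedge\zeta$,
\begin{equation}\label{eq:error}
|\theta_n-\ts|\le\frac{S_N}{S_{m_J}}\,\frac{\eps_0}2
+C\sum_{j=0}^J\frac{S_{m_j}}{S_{m_J}}\,m_j^{-\xi}.
\end{equation}
By~\eqref{eq:update} and~\eqref{eq:steps}, $S_{m_{j+1}}\ge(1+c)S_{m_j}$ when $m_{j+1}\le\zeta$. The
right-hand side of~\eqref{eq:error} is therefore at most $\eps_0/2+CN^{-\xi}$, which is less than
$\eps_0$ after increasing $N_0$. If $\zeta$ were finite, the choice $n=\zeta$ would give a
contradiction. So $\zeta=\infty$ on $\mathcal G$.

If $\alpha<1$, then $m_{j+1}/m_j\to1$, and the geometric growth of $S_{m_j}$ shows
that~\eqref{eq:error} is $O(n^{-\xi})$. If $\alpha=1$, then $m_j=2^jN$ and $S_n\asymp n^{1/\mu}$, so
that~\eqref{eq:error} is $O(n^{-\min(\xi,1/\mu)}\ln n)$. In both cases $n^\nu|\theta_n-\ts|\to0$.

Since $\alpha/2+2\eta<\alpha$, summing~\eqref{eq:block} over the blocks gives
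$\sum_{k=N}^{n-1}[f(X_{k+1})-\pi_{\theta_k}(f)]=o(n)$. As $\pi_{\theta_k}(f)\to\pi_{\ts}(f)$, this
proves~\eqref{eq:loc1}.

\paragraph{Step 4: the marginal laws.}
For large $m$, let $n=m-M_m$, so that $m\in[n,2n]$. Condition on the past $\mathcal F_n$, on the
event $\{n<\zeta,\ X_n\notin A_n\}$, and couple the next $M_m$ steps with the chain of kernel
$P_{\theta_n}$. Since $f\ge0$, we have $f\le2^{k_\star}\bar P_{\theta_n}^{k_\star}f$. Hence
\[
\E\big[f(X_m)\un_{\{\zeta\ge m\}}\,\big|\,\mathcal F_n\big]
\le P_{\theta_n}^{M_m}f(X_n)+CM_m^2n^{-\alpha}
\le2^{k_\star}\Big(\pi_{\theta_n}(f)+\frac1n\Big)+Cn^{-\alpha/3}.
\]
It follows that $\E[f(X_m)]\le\P(\mathcal G^c)+2^{k_\star}\E[\pi_{\theta_n}(f)]+o(1)$. Since
$\theta_n\to\ts$ on $\mathcal G$, we obtain~\eqref{eq:loc2} with $C_\star=2^{k_\star}$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:step}}

\emph{(i) and (ii).} We may assume that $0\le f\le1$ and $\nu\ge0$. Take $G$ and $N_0$ from
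Proposition~\ref{prop:loc}, and let $N\ge N_0$ be an integer. By Proposition~\ref{prop:rec} and
Lemma~\ref{lem:det}, the stopping time
\[
\tau=\inf\big\{n:\ X_n\in G,\ |\theta_n-\ts|\le\eps_0/2,\ g(S_n)^{1/\alpha}\ge N\big\}
\]
is almost surely finite. The event in~\eqref{eq:loc1} is invariant under time shifts. By the
strong Markov property at $\tau$, its probability is at least $1-C/N$. Letting $N\to\infty$
proves (i) and (ii). The same argument, with Fatou's lemma, applies to~\eqref{eq:loc2}. By
homogeneity, it gives
\begin{equation}\label{eq:domination}
\limsup_{n\to\infty}\E[f(X_n)]\le C_\star\,\pi_{\ts}(f)
\qquad\text{for all bounded measurable }f\ge0 .
\end{equation}

\emph{(iii).} By~\eqref{eq:rho}, the functions $\widehat Z_nW_{\theta_n}$ are bounded by $d$.
By (i), they almost surely converge uniformly to $Z_{\ts}W_{\ts}=\pi/\pi_{\ts}$. It remains to
apply (ii) to $Z_{\ts}W_{\ts}f$.

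\emph{(iv).} Fix $j\ge1$. By (i), \eqref{eq:kernels} and dominated convergence,
$\E[f(X_{n+j})]-\E[P_{\ts}^jf(X_n)]\to0$ as $n\to\infty$. With~\eqref{eq:domination}, this gives
\[
\limsup_{n\to\infty}\big|\E[f(X_n)]-\pi_{\ts}(f)\big|
\le C_\star\,\big\|P_{\ts}^jf-\pi_{\ts}(f)\big\|_{L^1(\pi_{\ts})}.
\]
The spectral measure of $f-\pi_{\ts}(f)$ has no atom at $1$ by Lemma~\ref{lem:frozen}(a), and none
at $-1$ by assumption. So the right-hand side tends to $0$ as $j\to\infty$. The second limit in
(iv) follows from the first one as in (iii).

Finally, suppose that $q>0$ on $A\times A$ with $\lambda(A)>0$, and that $P_{\ts}u=-u$. Then
$u(y)=-u(x)$ for $\pi_{\ts}(\rmd x)P_{\ts}(x,\rmd y)$-almost every $(x,y)$. This forces $u=0$
almost everywhere on $A$. It also shows that $|u|\wedge1$ has zero Dirichlet form, and is thus
constant by~\eqref{eq:wpiK}. Hence $u=0$.

\emph{The corollary.} By (i) and by (iii) with $f=1$, we have $\frac1n\sum_{k\le n}w_k\to1/Z_{\ts}$.
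Lemma~\ref{lem:det} then gives $g(S_n)^{1/\alpha}/n\to c_\alpha\gamma/Z_{\ts}$, which is the claim.
\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

We first estimate the mixing rate of the unbiased chain.

\begin{lem}\label{lem:toy}
In the model of Section~\ref{sec:sharp}, assume that $p_y^\pm\le1/4$, $\eta_y\le1$ and
$\varpi_{y+1}\le\varpi_y/4$ for all $y$, and that $(p_y^-)_{y\ge2}$ decreases to $0$. Then, for all
large enough $Y$ and all $n$,
\[
r(n)^2\le\exp(-np_Y^-/5)+2\varpi_Y .
\]
\end{lem}

\begin{proof}
Let $\|f\|_\infty\le1$. Let $J_1,J_2,\dots$ be independent uniform labels, and set
$\Delta_z=\E[(f(z+1,J_{z+1})-f(z,J_z))^2]$. Downward proposals are always accepted under $P$, so
$\cE(f)=\sum_z\varpi_{z+1}p^-_{z+1}\Delta_z$. Let $\bar f=\E[f(1,J_1)]$. By independence,
$\E[(f(1,J_1)-\bar f)^2]\le\Delta_1$. For $y\ge2$, the Jensen and Cauchy-Schwarz inequalities give
\[
\E[(f(y,J_y)-\bar f)^2]\le\E[(f(y,J_y)-f(1,J_1))^2]\le\sum_{z<y}2^{y-z}\Delta_z .
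\]
We use this for $y\le Y$, and the trivial bound $4$ for $y>Y$. Since
$\sum_{y>z}2^{y-z}\varpi_y\le4\varpi_{z+1}$ and $\sum_{y>Y}\varpi_y\le\varpi_Y/3$, we get for
large $Y$
\[
\Var_\pi(f)\le\Big(\frac{\varpi_1}{\varpi_2p_2^-}+\frac4{p_Y^-}\Big)\cE(f)+2\varpi_Y
\le\frac5{p_Y^-}\,\cE(f)+2\varpi_Y .
\]
The chain stays put with probability at least $1/2$, so $P$ has non-negative spectrum. Therefore
$\Var_\pi(P^nf)-\Var_\pi(P^{n+1}f)\ge\cE(P^nf)$, and the lemma follows by induction on $n$.
\end{proof}

The lemma applies to~\eqref{eq:model1} and~\eqref{eq:model2}, and we now fix $E$.
\begin{itemize}
\item If $\alpha<1$, take $Y=\lceil\delta n^{1-\alpha}\rceil$, where $\delta$ is so small that
$(2\delta)^{-b}\ge400\kappa$. Take $E\ge2\vee(2\kappa/\delta)$. As $b(1-\alpha)=\alpha$, both terms
in the lemma are $O(\exp(-2\kappa n^{1-\alpha}))$.
\item If $\alpha=1$, take the largest $Y$ with $1/p_Y^-\le\sqrt n$. For large $n$ we have
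$\sqrt n<1/p_{Y+1}^-\le(Y!)^7$, so $\varpi_Y\le n^{-E/14}$. Take $E\ge2\vee28\kappa$.
\end{itemize}
In both cases $r(n)=O(e^{-\kappa\Gamma_\alpha(n)})$ for every $d$. It remains to choose $d$ so
that the adaptive chain can escape. We need to know how fast the weight of the occupied stratum
grows.

\begin{lem}\label{lem:fill}
Let $\rho(t)=t^a$ with $a\in(0,1)$, and let $h\in(0,1]$ and $\vartheta\in(0,1/2]$. Suppose that
$X_{n+1},\dots,X_{n+m}\in\X_i$ and $\gamma_{n+1},\dots,\gamma_{n+m}\ge h$. Then
$\theta_{n+m}(i)\ge\vartheta$ as soon as
\[
m\ge C_a\Big(\ln\ln\frac3{\theta_n(i)}+\ln\frac3h+\frac{\vartheta^{1-a}}h\Big),
\]
where $C_a$ depends only on $a$.
\end{lem}

\begin{proof}
The sequence $z_k=\theta_{n+k}(i)$ is increasing. By~\eqref{eq:update},
$z_{k+1}\ge z_k+hz_k^a/4$ as long as $z_k\le\vartheta$. Until then, we have in particular
$z_k\ge(h/4)^{1/(1-a)}z_0^{a^k}$. This is at least $e^{-1}(h/4)^{1/(1-a)}$ once
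$a^k\ln(3/z_0)\le1$. From there, $O(\ln(3/h))$ doublings suffice to reach $\vartheta$. Going from a
value $z\le\vartheta$ to $(2z)\wedge\vartheta$ takes at most $1+4z^{1-a}/h$ steps. Summing over the
doublings gives the result.
\end{proof}

Start from $X_0=(1,1)$ and $\tu_0=(1/d,\dots,1/d)$, so that $S_0=1$. By Lemma~\ref{lem:det}, for
$n\ge1$,
\begin{equation}\label{eq:apriori}
g(S_n)^{1/\alpha}\le Cn,\qquad\gamma_n\ge c\,n^{-\alpha},\qquad
\min_i\theta_n(i)\ge\frac1{dS_n},
\end{equation}
with constants independent of $d$. Call a step an \emph{attempt} if a change of level is proposed.
The state does not change between attempts.

\paragraph{Case $\alpha<1$.}
Let $T_k$ be the time of the $k$-th attempt, and let $Y_k\le k+1$ be the level of $X_{T_k}$. Given
the past at time $T_k$, if $Y_k\ge2$, the waiting time $T_{k+1}-T_k$ is geometric with mean
$4Y_k^b$. Independently of it, the next attempt is upward with probability $9/10$ and has a uniform
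label.

Let $k_0$ be large, to be chosen after $d$. We condition on the event, of positive probability,
that the first $k_0$ steps are accepted upward moves. Then $T_{k_0}=k_0$ and $Y_{k_0}=k_0+1$. Let
\[
\tau=\inf\{k\ge k_0:\ Y_k\le k/10\ \text{ or }\ T_k>6k^{b+1}\}.
\]
Let $k_0\le k<\tau$ and $m_k=\lfloor\frac25(k/10)^b\rfloor$. Given the past, the event
$\{T_{k+1}-T_k>m_k\}$ has probability at least $9/10$. Since $\alpha(b+1)=b$,
\eqref{eq:apriori} shows that the $m_k$ stepsizes following time $T_k$ are at least $h=ck^{-b}$,
with $c$ independent of $d$. For fixed $d$, the logarithmic terms in Lemma~\ref{lem:fill} are
$O(\ln k)$. Hence there is $\vartheta>0$, \emph{independent of $d$}, with the following property
for $k_0$ large enough: if $T_{k+1}-T_k>m_k$, then the occupied stratum has weight at least
$\vartheta$ when the next attempt is made.

Now choose $d$ so that $(\inf_y\eta_y)(\vartheta d/10)^a\ge1$. In particular $\vartheta\ge10/d$. At
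any time, at least $9d/10$ labels have weight at most $10/d$. By~\eqref{eq:accept}, for
$k_0\le k<\tau$, we have $Y_{k+1}=Y_k+1$ with conditional probability at least $0.9^3=0.729$. In
any case $Y_{k+1}\ge Y_k-1$. Since $2^{1/10}(0.729/2+2\times0.271)<1$, the process
$2^{k/10-Y_k}$ stopped at $\tau$ is a supermartingale. Therefore
\[
\P(\tau<\infty,\ Y_\tau\le\tau/10)\le2^{-9k_0/10}.
\]
For $j>k_0$, the variables $(T_j-T_{j-1})j^{-b}\un_{\{j\le\tau\}}$ have conditional mean at most
$4$ and conditional variance at most $16$. Let $(\mathcal M_k)_{k\ge k_0}$ be the martingale
obtained by centering and summing them. If $\tau<\infty$ and $T_\tau>6\tau^{b+1}$, then their sum
exceeds $5\tau$, so $\mathcal M_\tau>\tau$. The H\'ajek-R\'enyi inequality for
martingales~\cite{Chow} gives
\[
\P\big(|\mathcal M_k|>k\text{ for some }k>k_0\big)
\le\sum_{j>k_0}\frac{\E[(\mathcal M_j-\mathcal M_{j-1})^2]}{j^2}\le\frac{16}{k_0}.
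\]
So $\P(\tau=\infty)>0$ for large $k_0$. On this event the level tends to infinity. Moreover, by
the conditional Borel-Cantelli lemma, almost surely on this event $T_{k+1}-T_k>m_k$ infinitely
often. Thus $\max_i\theta_n(i)\ge10/d$ infinitely often, whereas $\ts(i)=1/d$ for all $i$.

\paragraph{Case $\alpha=1$.}
Choose $d$ so that $a(6d-11)/\mu>E+8$. The constants may now depend on $d$. Let $n_y$ be the
hitting time of level $y$. Let $\mathcal U_y$ be the event that, for every $z<y$, the first exit
from level $z$ is upward and $n_{z+1}-n_z\le z^2H_z$. These events decrease, and each of them has
positive probability. On $\mathcal U_y$ we have $n_z\le z^3H_{z-1}=H_z/z^3$ for $2\le z\le y$.

Let $y$ be large, and condition on the past at time $n_y$, on the event $\mathcal U_y$. Let $i$ be
the current label and let $m=H_y/(2y^2)$. With probability at least $1-y^{-2}$, there is no attempt
during the next $2m$ steps. Suppose that this is the case. By~\eqref{eq:apriori}, the
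corresponding stepsizes are at least $c/m$. Lemma~\ref{lem:fill} then gives
$\theta_{n_y+m}(i)\ge\vartheta$, for some $\vartheta>0$ independent of $y$. During the following
$m$ steps, $S_n^\mu$ increases by at least $c$ per step, by Lemma~\ref{lem:det}. Hence
\[
\tu_{n_y+2m}(i)\ge c\,(H_y/y^2)^{1/\mu}.
\]
At most $d-1$ labels have been occupied at the levels $y-d+2,\dots,y$. So some label $j$ has not
been occupied since time $n_{y-d+2}$, and its unnormalized weight is at most
$S_{n_{y-d+2}}\le C(y^3H_{y-d+1})^{1/\mu}$. From time $n_y+2m$ until the chain leaves level $y$, we
therefore have
\begin{equation}\label{eq:ratio}
\frac{\theta_n(i)}{\theta_n(j)}\ge c\Big(\frac{H_y}{y^5H_{y-d+1}}\Big)^{1/\mu}
\ge c\,y^{(6d-11)/\mu}.
\end{equation}
By~\eqref{eq:accept} and the choice of $d$, a proposal of $(y+1,j)$ is then always accepted. At
each further step spent at level $y$, the chain thus moves up with probability at least
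$1/(4dH_y)$, and down with probability at most $1/(4y^2H_y)$. It exits downward with probability
at most $d/y^2$. It fails to exit within $y^2H_y/2$ further steps with probability at most
$e^{-y^2/(8d)}$.

Altogether $\P(\mathcal U_{y+1}\mid\mathcal U_y)\ge1-Cy^{-2}$, so that
$\P(\bigcap_y\mathcal U_y)>0$. On this event the level tends to infinity. By the Borel-Cantelli
lemma, almost surely on this event, \eqref{eq:ratio} occurs at all large enough levels. Thus
$\liminf_n\min_j\theta_n(j)=0$, and $\theta_n$ does not converge to $\ts$.

\medskip
In both cases, on an event of positive probability, each state is visited finitely often. Taking
for $f$ the indicator of a single state shows that (ii) and (iii) of Theorem~\ref{thm:main} fail
as well. \qed

\end{document}
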